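# Per-User Privacy Holds Vertical Federated Matrix Factorization at the Single-Party Threshold in the Spiked Gaussian Model

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In vertical federated learning (VFL), several parties hold ratings from the same users on different items. They cooperate in the hope of finding structure that is too weak for any one of them to see. We show that per-user differential privacy rules this out in the spiked Gaussian model of matrix factorization, when each party's number of items is proportional to the number $n$ of users.

Suppose a latent factor lies below the spectral threshold of every party by a constant margin, and the full transcript is $(\epsilon,\delta)$-private per user. Then every party's estimate of the factor has expected squared correlation $O((1+\epsilon+\delta m)/\ln n)$ with the truth, where $m$ is the total number of items. This holds for polynomially many parties, $e^{cn}$ rounds and unlimited computation. For constant $\epsilon$ and $\delta=O(1/m)$, the recovery threshold of the federation is therefore exactly that of its best member alone.

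The proof gives an $\Omega(n\log n)$ lower bound on the information, and hence the communication, needed by any protocol in this regime. Both bounds are tight in order. For a fixed number of parties whose pooled matrix is above threshold, $O(n\log n)$ bits and $\epsilon=O(\log n)$ suffice, with polynomially small $\delta$.

## 1 INTRODUCTION

Li, Ding, Zhang, Li and Zhou [1] gave differentially private (DP) algorithms for federated matrix factorization. In their vertical setting, the parties repeatedly exchange noisy user embeddings. Under *per-user* privacy, one budget covers a user's ratings at all parties. They evaluate cooperation experimentally against a baseline in which each party trains alone.

This paper studies the question behind that comparison: *can a private federation learn a latent factor that none of its members can learn alone?*

The question has a precise form in the spiked Gaussian model. Party $k$ has a signal strength $\kappa_k$, and its top singular vectors correlate with the true embeddings exactly when $\kappa_k>1$ [2, 3]. If $s$ identical parties pool their data, $\kappa_k>1/s$ is enough. One might expect a privacy budget $\epsilon$ to move the threshold gradually from $1$ towards $1/s$. We prove that it stays at $1$ for every constant $\epsilon$, and even for $\epsilon=o(\log n)$.

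### 1.1 Coordination and Trust Models

We use the server-client model of [1]. All messages pass through an untrusted server, so the whole transcript must be private. Each party then computes its estimates from the transcript and its own raw data. These estimates need not be published or private, which only strengthens the lower bounds.

Privacy is information-theoretic. Protocols that hide messages through cryptography or a trusted aggregator are outside the model.

### 1.2 Our Contributions

The lower bounds assume the Gaussian model of Section 2.1, proportional dimensions, polynomially many parties, at most $e^{cn}$ rounds, and every $\kappa_k$ bounded away from $0$ and below $1$ by a constant margin.

- **Information cost (Theorem 1).** Any protocol, private or not, that gives some party constant correlation with the embeddings reveals $\Omega(n\log n)$ nats about the data.
- **Exact private threshold (Theorem 2, Corollary 1).** If $\epsilon+\delta m=o(\log n)$, all correlations vanish. Recovery thus begins at $\max_k\kappa_k=1$, where no communication is needed.
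- **A matching protocol (Theorem 3).** For fixed $s$, noisy alternating updates reach the pooled spectral threshold with $O(n\log n)$ bits, $\epsilon=O(\log n)$ and polynomially small $\delta$.
- **The role of the partition (Proposition 1).** For every fixed $\epsilon>0$, a trusted $\epsilon$-DP curator succeeds on some instances covered by the lower bound.

These results concern the onset of recovery. They do not limit how much cooperation improves accuracy once some party is above threshold, so they do not contradict the experiments in [1].

### 1.3 Related Work

Private PCA rates are known in the central and horizontal settings [7, 8]. For vertically split data, there are two-party rates for correlation [4], for regression with a fresh sample block in each round [5], and for covariance estimation [6]. Bounds up to constant or logarithmic factors cannot locate a threshold. Our protocols may also reuse every user in every round. McGregor et al. [9] introduced the route from privacy to information cost that we follow.

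The closest lower bound is due to Simchowitz, El Alaoui and Recht [10]. They show that finding a spike takes logarithmically many matrix-vector queries, because each query multiplies the available information by a bounded factor. Theorem 1 establishes this kind of growth for arbitrary messages, from parties that can each process a whole matrix. We know of no earlier $\Omega(n\log n)$ bound for this problem. Communication bounds for tensor PCA appear in [13].

Several tools have precedents. Hadar et al. [11] compare a protocol with its execution on decoupled inputs. Barnes, Han and Özgür [12] bound the trace of Fisher information by communication. Barak et al. [14] cut protocols according to accumulated information. Lemma 1 uses the classical Gaussian representation of the spherical spin glass [19]. Our protocol is a noisy power method [15] with an individual privacy filter [16].

## 2 BACKGROUND

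### 2.1 Matrix Factorization

Party $k\in[s]$ owns $m_k$ items, and $m=\sum_k m_k$. The rating matrix is $X=[X_1,\dots,X_s]$, with
$$X_k=\sqrt{\eta_k}\,u v_k^\top+Z_k\in\mathbb R^{n\times m_k}.\tag{1}$$
The user embeddings are $u\sim N(0,I_n)$. The item embeddings $v_k$ are uniform on the unit sphere, and $Z_k$ has standard Gaussian entries. All are independent. Write $v=(v_1,\dots,v_s)$ and
$$\kappa_k=n\eta_k^2/m_k .$$

**Fact 1 (spectral transition [2, 3]).** *Consider one block of (1) with $m_k/n\to\gamma\in(0,\infty)$ and $\eta_k\to\eta$. The following limits hold in probability.*

- *The spectral distribution of $X_k^\top X_k/n$ tends to the Marchenko–Pastur law $\mathrm{MP}_\gamma$. Its second eigenvalue tends to $e_\gamma=(1+\sqrt\gamma)^2$.*
- *If $\eta^2\le\gamma$, its top eigenvalue also tends to $e_\gamma$.*
- *If $\eta^2>\gamma$, its top eigenvalue has a limit above $e_\gamma$. The squared cosines of the top singular vectors with $u$ and $v_k$ have positive limits.*

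The Stieltjes transform of this law at its edge is $\int (e_\gamma-x)^{-1}d\mathrm{MP}_\gamma(x)=1/(\sqrt\gamma(1+\sqrt\gamma))$.

### 2.2 Differential Privacy

**Definition 1 (per-user privacy).** A protocol with transcript $T$ is $(\epsilon,\delta)$-private if
$$\Pr[T\in E\mid X]\le e^\epsilon\Pr[T\in E\mid X']+\delta$$
for all events $E$ and all $X,X'$ that differ in one row.

The removal-based definition of [1] implies this one with parameters $(2\epsilon,(1+e^\epsilon)\delta)$.

### 2.3 Information Inequalities

Information is measured in nats. We use the log-Sobolev inequality [17]
$$\mathbb E[f\ln f]-\mathbb Ef\,\ln\mathbb Ef\le\frac1{2\varrho}\,\mathbb E\frac{\|\nabla f\|^2}{f}.$$
It holds with $\varrho=1$ for the standard Gaussian, and with $\varrho=\min_k m_k-1$ for the law of $v$.

We also use the variational inequality $\mathbb E_\nu f\le \mathrm{KL}(\nu\|\mu)+\ln\mathbb E_\mu e^f$. When $\mu$ is a standard Gaussian, it gives $\|\mathbb E_\nu z\|^2\le2\,\mathrm{KL}(\nu\|\mu)$.

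## 3 FEDERATED MATRIX FACTORIZATION

### 3.1 Problem Formulation

A protocol has $N$ rounds and may use public and private coins. In round $r$, the public history determines a speaker $k_r$. The speaker sends a message $M_r$ from a finite alphabet of arbitrary size. The transcript $T$ consists of the public coins and all messages.

Party $k$ then outputs unit vectors $\hat u_k,\hat v_k$ computed from $X_k$, $T$ and its coins. The *overlap* of the protocol is
$$\mathrm{Ov}=\max_k\ \max\Big\{\mathbb E\langle\hat v_k,v_k\rangle^2,\ \mathbb E\frac{\langle\hat u_k,u\rangle^2}{\|u\|^2}\Big\}.$$

**Definition 2.** For $a\in(0,1)$, an instance is *$a$-subcritical* if $n\ge2$, $s\le n^{1/a}$, and every $k$ satisfies
$$a\le m_k/n\le 1/a,\qquad \eta_k\ge a,\qquad\kappa_k\le1-a.$$

### 3.2 The Information Cost of Cooperation

**Theorem 1.** *For every $a\in(0,1)$ there are $c,C>0$ such that, on every $a$-subcritical instance, every protocol with at most $e^{cn}$ rounds satisfies*
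$$\mathrm{Ov}\le C\left(\frac{I(X;T)}{n\ln n}+\frac{\ln n}{\sqrt n}\right).$$

In particular, constant overlap requires $\Omega(n\log n)$ bits of communication.

The proof, in Appendix A, analyzes a feedback loop. A party learns about $v_k$ only as much as the transcript reveals about $u$. In turn, its messages reveal information about $u$ only in proportion to what it knows about $v_k$. The overlap starts near $1/n$, and each doubling costs $\Omega(n)$ nats.

Two devices make this valid for arbitrary protocols. First, we give each party a slightly cleaner matrix and let it add the remaining noise itself. Its messages then depend smoothly on its input. Second, we let the speaker halt the protocol at a rate proportional to the information it sends. This handles protocols that save their budget for favorable data.

## 4 PRIVATE VFL MATRIX FACTORIZATION

### 4.1 The Recovery Threshold

**Theorem 2.** *For every $a\in(0,1)$ there are $c,C>0$ such that, on every $a$-subcritical instance, every $(\epsilon,\delta)$-private protocol with at most $e^{cn}$ rounds satisfies*
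$$\mathrm{Ov}\le C\,\frac{1+\epsilon+\delta m}{\ln n}.$$

The proof is in Appendix B.1. Together with Fact 1, it gives the threshold.

**Corollary 1.** *Fix $s$ and $\eta_k>0$, and let $m_k/n\to\gamma_k\in(0,\infty)$. Consider $(\epsilon,\delta)$-private protocols with $\epsilon=o(\log n)$, $\delta=O(1/n)$ and $e^{o(n)}$ rounds.*

1. *If $\max_k\eta_k^2/\gamma_k<1$, every such protocol has $\mathrm{Ov}\to0$.*
2. *If $\max_k\eta_k^2/\gamma_k>1$, a protocol with no messages has $\liminf\mathrm{Ov}>0$.*

Theorem 2 extends in two ways.

- *Higher rank.* Suppose (1) contains several independent rank-one terms. The bound holds for each term that satisfies Definition 2, however strong the others are. To see this, draw the other terms with public coins and let each party add them to its block. This preserves privacy.
- *Discrete or missing ratings.* The bound also holds if each party rounds or randomly erases the entries of $X_k$ first. Here $\kappa_k$ is still computed from (1), so the threshold need not be exact.

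### 4.2 A Matching Protocol

Let $\lambda=\sum_k\eta_k$ and $\gamma=\sum_k\gamma_k$, and suppose $\lambda^2>\gamma$. Choose $\mu$ strictly between the limits of the top two singular values of $X/\sqrt n$. Set $A_k=X_k/(\mu\sqrt n)$.

To *release* a vector $y$, a party adds standard Gaussian noise and a fresh public dither $d$ with coordinates uniform in $[0,1)$. It rounds the result to integers and sends it, and the receivers subtract $d$. If the integer vector has norm above $C'\sqrt n$, the party sends a failure symbol instead, which ends the protocol.

Start from $w_0=0$. For $t=1,\dots,\lceil C'\ln n\rceil$:

1. Party $k$ releases $A_k^\top w_{t-1}$. Call the result $z_{t,k}$.
2. Party $k$ releases $A_kz_{t,k}$. The server adds the $s$ results to obtain $w_t$.
3. If $\|w_t\|^2\ge Ln$, stop. Party $k$ outputs the directions of $w_t$ and $A_k^\top w_t$.

Each vector to be released is a sum of contributions from individual rows. For each row, the party tracks the total squared norm of its contributions. It omits any contribution that would take this total above $H=C''\ln n$. The numbers $L,C',C''$ are large constants.

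**Theorem 3.** *Fix $s$, $D>0$ and $\eta_k>0$. Let $m_k/n\to\gamma_k\in(0,\infty)$ with $\lambda^2>\gamma$. The protocol above is $(O(\log n),n^{-D})$-private and sends $O(n\log n)$ bits. For large $n$, both overlaps of every party are bounded below by a positive constant.*

For $s$ identical parties with limiting strength in $(1/s,1)$, the communication needed for constant overlap is therefore $\Theta(n\log n)$. With $\delta=n^{-2}$, the privacy budget needed is $\Theta(\log n)$.

### 4.3 Comparison with a Trusted Curator

**Proposition 1.** *For every $\epsilon>0$ there are $a$, $s$ and a sequence of $a$-subcritical instances on which an $\epsilon$-DP algorithm holding all of $X$ achieves $\frac1s\sum_k\langle\hat v_k,v_k\rangle^2\ge0.9$ with probability tending to one.*

On these instances, recovery is possible under privacy alone and under the vertical partition alone. It is impossible under both.

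## 5 CONCLUSION

In the spiked Gaussian model with proportional dimensions, a vertical federation with a constant per-user budget has the recovery threshold of its strongest party. Going below it takes a logarithmic budget or a different trust model. Natural next questions are the optimal overlap above the threshold and the exact threshold for sparsely observed ratings.

## A PROOF OF THE INFORMATION LOWER BOUND

### A.1 Preliminaries

Constants in this appendix depend only on $a$. We may take $n$ large, by increasing $C$. We bound each expected overlap by an affine function of $I(X;T)$, so we may also fix the public coins and average at the end.

For a transcript prefix $t$, let $p(o\mid x,t)$ be the probability that the speaker, holding $x$, next sends $o$. Then
$$\Pr[t\mid X]=\prod_k g_{k,t}(X_k),\tag{2}$$
where $g_{k,t}\in[0,1]$ is the product of these probabilities over the messages of party $k$.

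Set $\sigma^2=a/4$ and split the noise as
$$Y_k=\sqrt{\eta_k}\,uv_k^\top+\sqrt{1-\sigma^2}\,Z_k',\qquad X_k=Y_k+B_k(\sigma^2).$$
Here $Z'_k$ is standard Gaussian and the $B_k$ are independent matrix Brownian motions. The *cleaned instance* $X'_k=Y_k/\sqrt{1-\sigma^2}$ has the form (1) with $\eta_k'=\eta_k/(1-\sigma^2)$. It is $(a/2)$-subcritical.

Equation (2) implies the following property.

**(R)** Given $Y_k$ and a transcript prefix, the path $B_k$ and the coins of party $k$ are independent of $(u,v,Y_{-k})$.

We measure what party $k$ knows by
$$q_k(T)=\big\|\mathbb E[v_kv_k^\top\mid Y_k,v_{-k},T]\big\|_{\mathrm{op}}.$$
By (R), any estimate of party $k$ satisfies $\mathbb E\langle\hat v_k,v_k\rangle^2\le\mathbb E\,q_k(T)$.

**Lemma 1.** *With probability $1-e^{-\Omega(n)}$ over $Y_k$, every unit vector $w$ satisfies $\mathbb E[e^{c_0n\langle v_k,w\rangle^2}\mid Y_k]\le C_0$.*

**Lemma 2.** *For any protocol and any index $k(T)$ determined by its transcript,*
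$$\mathbb E\,q_{k(T)}(T)\le \frac{C_1}{n}\big(\ln n+I(u;T\mid v)\big).$$

Let $J_r(y,t)=I(X_k;M_r\mid Y_k=y,\,T_{<r}=t)$, where $k=k_r$. We write $J_r$ for its value at $(Y_{k_r},T_{<r})$.

**Lemma 3.** *For any protocol,*
$$I(u;T\mid v)\le C_2\sum_{r=1}^N\mathbb E\big[J_r\;q_{k_r}(T_{<r})\big].$$

### A.2 Proof of Theorem 1

**Halting the protocol.** Let $R(\cdot\mid t)$ be the law of $M_r$ given $T_{<r}=t$ under (1). Define
$$d_r=\mathrm{KL}\big(p(\cdot\mid X_{k_r},T_{<r})\,\|\,R(\cdot\mid T_{<r})\big),\qquad S=\sum_r d_r .$$
The chain rule gives $\mathbb ES=I(X;T)$. The speaker can compute $d_r$ before speaking.

Put $\beta=4C_1C_2/n$ and define a new protocol. In round $r$, the speaker sends a halt symbol $\bot$ with probability $h_r=\beta d_r/(1+\beta d_r)$, and otherwise proceeds as before. After $\bot$, all messages are constant. We mark quantities of the new protocol by $\circ$.

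Mutual information is at most the average divergence from any reference law. Take the reference that sends $\bot$ with probability $1/(N+1)$ and otherwise samples from $R$. The divergence of the speaker's law from it is at most
$$(1-h_r)d_r+h_r\ln(N+1)+\ln(1+1/N)\le \ell h_r+1/N,$$
where $\ell=1/\beta+\ln(N+1)$. Hence
$$J_r^\circ\le\ell\,\Pr[\text{halt in round }r\mid Y_{k_r},T^\circ_{<r}]+1/N.\tag{3}$$

**Closing the loop.** Let $I^\circ=I(u;T^\circ\mid v)$, which is finite, and let $Q=C_1(\ln n+I^\circ)/n$. Lemma 2 applied to prefixes gives $\mathbb E\,q_{k_r}(T^\circ_{<r})\le Q$ for each $r$.

Let $k^*$ be the party that halts, or party 1 if none does. By (R), a party's own message does not change its $q_k$. Also by (R), the probability in (3) is unchanged by conditioning on $v_{-k}$. There is at most one halt, so
$$\sum_r\mathbb E\Big[\Pr[\text{halt in round }r\mid Y_{k_r},T^\circ_{<r}]\;q_{k_r}(T^\circ_{<r})\Big]\le\mathbb E\,q_{k^*}(T^\circ)\le Q.$$
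Lemma 3 and (3) now give
$$I^\circ\le C_2(\ell+1)Q=\frac{C_1C_2(\ell+1)}n\,(\ln n+I^\circ).$$
If $N\le e^{cn}$ with $c\le1/(8C_1C_2)$, the coefficient is at most $1/2$. Thus $I^\circ\le\ln n$ and $Q\le2C_1\ln n/n$.

**Item embeddings.** Couple the two protocols so that they agree until a halt. Given the original execution, no halt occurs with probability $\prod_r(1+\beta d_r)^{-1}\ge e^{-\beta S}$. On that event, party $k$ can output its original estimate. Therefore
$$\mathbb E\big[\langle\hat v_k,v_k\rangle^2e^{-\beta S}\big]\le\mathbb E\,q_k(T^\circ)\le 2C_1\ln n/n .$$
Split according to whether $\beta S>\frac12\ln n$, and use Markov's inequality:
$$\mathbb E\langle\hat v_k,v_k\rangle^2\le\frac{2\beta\,I(X;T)}{\ln n}+\frac{2C_1\ln n}{\sqrt n}.\tag{4}$$

**User embeddings.** Give the parties the cleaned instance $X'$. Party $k$ draws a standard Gaussian matrix $W_k$ and runs the protocol on $X_k=\sqrt{1-\sigma^2}X_k'+\sigma W_k$. Then $I(X';T)\le I(X;T)$. The party also forms
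$$X_k''=\sigma X_k'-\sqrt{1-\sigma^2}\,W_k=\sigma\sqrt{\eta'_k}\,uv_k^\top+Z_k''.$$
The noise $Z_k''$ is standard Gaussian and independent of $(u,v,X,T,\hat u_k)$. So $X_k''^\top\hat u_k=\alpha v_k+G$, where $\alpha=\sigma\sqrt{\eta_k'}\langle\hat u_k,u\rangle$ and $G$ is an independent standard Gaussian vector.

With conditional probability at least $1/4$, $\langle G,v_k\rangle$ has the sign of $\alpha$ and the rest of $G$ has squared norm at most $2m_k$. The direction of $X_k''^\top\hat u_k$ then has squared cosine at least $\alpha^2/(\alpha^2+2m_k)$ with $v_k$. When $\|u\|^2\ge n/2$, this is $\Omega(\langle\hat u_k,u\rangle^2/\|u\|^2)$.

Since $\Pr[\|u\|^2<n/2]=e^{-\Omega(n)}$, inequality (4) for the cleaned instance bounds the user overlap as well. □

### A.3 Proof of Lemma 1

Write $b=m_k$, $\gamma=b/n$ and $\eta=\eta_k'$. Given $v_k$, the rows of $X_k'$ are independent with law $N(0,I+\eta v_kv_k^\top)$. The posterior density of $v_k$ on the sphere is thus proportional to $\exp(\frac b2x^\top\Gamma x)$, where
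$$\Gamma=\frac{\eta}{(1+\eta)\gamma}\cdot\frac{X_k'^\top X'_k}{n}.$$

Let $e_*$ be the upper edge of the correspondingly rescaled Marchenko–Pastur law. Its Stieltjes transform at $e_*$ equals
$$\frac{1+\eta}{\eta}\cdot\frac{\sqrt\gamma}{1+\sqrt\gamma},$$
which exceeds $1$ because $\eta<\sqrt\gamma$. The parameters lie in a compact set. Hence there is $c_1>0$ such that the transform at $e_*+4c_1$ always exceeds $1+c_1$.

Consider the event
$$\lambda_{\max}(\Gamma)\le e_*+2c_1,\qquad \tfrac1b\operatorname{tr}\big((e_*+4c_1)I-\Gamma\big)^{-1}>1.$$
By Fact 1, both inequalities hold with constant slack with probability tending to one. A subsequence argument makes this uniform in the parameters.

Given $v_k$, write $X_k'=G(I+\eta v_kv_k^\top)^{1/2}$ with $G$ standard Gaussian. Both $\lambda_{\max}(\Gamma)^{1/2}$ and the normalized trace, with eigenvalues capped at $e_*+2c_1$, are $O(n^{-1/2})$-Lipschitz in $G$. By Gaussian concentration, the event has probability $1-e^{-\Omega(n)}$.

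On this event, choose $\zeta\in[e_*+4c_1,\lambda_{\max}(\Gamma)+1]$ so that $\Lambda=\zeta I-\Gamma$ has $\operatorname{tr}\Lambda^{-1}=b$. Then $\Lambda\succeq2c_1I$. Let $\Lambda'=\Lambda-c_1ww^\top$. Both matrices have spectrum in $[c_1,O(1)]$, and $\det\Lambda'/\det\Lambda\ge1/2$.

Let $f_\Lambda$ be the density of $\|z\|^2$ for $z\sim N(0,\Lambda^{-1}/b)$. In polar coordinates, $f_\Lambda(1)$ equals a factor depending only on $b$, times $(\det\Lambda)^{1/2}\int_{\|x\|=1} e^{-bx^\top\Lambda x/2}$. Therefore
$$\mathbb E\big[e^{c_1b\langle v_k,w\rangle^2/2}\mid Y_k\big]=\frac{f_{\Lambda'}(1)}{f_\Lambda(1)}\Big(\frac{\det\Lambda}{\det\Lambda'}\Big)^{1/2}.$$

Both densities belong to sums of $b$ independent $\chi_1^2$ variables with weights $\Theta(1/b)$. After standardization, their characteristic functions converge to the Gaussian one. They are dominated by $(1+c'\tau^2/b)^{-b/4}\le(1+c'\tau^2/4)^{-1}$ for a constant $c'>0$. By Fourier inversion, the standardized densities converge uniformly.

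It follows that $f_{\Lambda'}(1)=O(\sqrt b)$. Also $f_\Lambda(1)=\Omega(\sqrt b)$, because $1$ is the mean under $\Lambda$. The ratio is bounded. □

### A.4 Proof of Lemma 2

Fix $k$. Define
$$F_t(u)=\prod_{l\ne k}\mathbb E[g_{l,t}(X_l)\mid u,v_l],\qquad\bar F_t=\mathbb E_uF_t(u),\qquad\bar g_t=\mathbb E[g_{k,t}(X_k)\mid Y_k].$$
By (2), $\Pr[t\mid Y_k,u,v]=\bar g_tF_t(u)$. Averaging over an independent copy of $u$ shows that $t\mapsto\bar g_t\bar F_t$ is a probability distribution. It depends only on $(Y_k,v_{-k})$.

Now write
$$\frac{\Pr[T\mid Y_k,v]}{\Pr[T\mid Y_k,v_{-k}]}=\frac{\Pr[T\mid u,v]}{\Pr[T\mid v]}\;V_{k,1}V_{k,2}V_{k,3},\tag{5}$$
where
$$V_{k,1}=\frac{\Pr[T\mid Y_k,v]}{\Pr[T\mid Y_k,u,v]},\quad V_{k,2}=\frac{\bar g_T\bar F_T}{\Pr[T\mid Y_k,v_{-k}]},\quad V_{k,3}=\frac{F_T(u)}{\bar F_T}\cdot\frac{\Pr[T\mid v]}{\Pr[T\mid u,v]}.$$
Summing over $T$ shows that each $V_{k,j}$ has mean at most one. For $V_{k,3}$, this also uses $\mathbb E_uF_t(u)=\bar F_t$. By Jensen's inequality,
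$$\mathbb E\ln V_{k(T),j}\le\ln\sum_k\mathbb EV_{k,j}\le\ln s.$$

Let $K_k$ be the divergence of the law of $v_k$ given $(Y_k,v_{-k},T)$ from its law given $Y_k$. Since $v_{-k}$ is independent of $(v_k,Y_k)$, Bayes' rule identifies $K_k$ with the conditional mean of the logarithm of (5). Hence
$$\mathbb EK_{k(T)}\le I(u;T\mid v)+3\ln s.$$
On the event of Lemma 1, the variational inequality gives $c_0n\,q_k(T)\le K_k+\ln C_0$. That event fails for some party with probability at most $se^{-\Omega(n)}$. Since $q_k\le1$ and $s\le n^{1/a}$, the lemma follows. □

### A.5 Proof of Lemma 3

Write $f^h=P_hf$ for convolution with Gaussian noise of variance $h$. For $h\in(0,\sigma^2)$, let $Y_k^h=Y_k+B_k(\sigma^2-h)$. Then
$$\Pr[t\mid Y^h]=\prod_kg^h_{k,t}(Y_k^h).$$
Each factor is smooth, and is either positive everywhere or identically zero. We discard transcripts of probability zero.

For $k=k_r$, $t=T_{<r}$ and $o=M_r$, define the $n\times m_k$ matrix
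$$D_r^h=\nabla\ln\big(g^h_{k,to}/g^h_{k,t}\big)(Y_k^h).$$
The ratios $g^h_{k,to}/g^h_{k,t}$ are the probabilities of the next message given $Y^h$ and $t$. They sum to one, so $D_r^h$ has mean zero given $(u,v,Y^h,T_{<r})$.

**Step 1: from information to gradients.** Differentiating $\Pr[t\mid u,v]=\mathbb E[\Pr[t\mid Y^h]\mid u,v]$ in $u$ gives
$$\nabla_u\ln\Pr[T\mid u,v]=\mathbb E\Big[\sum_r\sqrt{\eta_{k_r}}\,D_r^hv_{k_r}\ \Big|\ u,v,T\Big].$$
Apply the Gaussian log-Sobolev inequality to $u\mapsto\Pr[t\mid u,v]$, and sum over $t$. Jensen's inequality and the orthogonality of martingale differences give
$$I(u;T\mid v)\le\frac{\eta_{\max}}2\sum_r\mathbb E\|D_r^hv_{k_r}\|^2.\tag{6}$$

**Step 2: averaging over the noise level.** Define the positive semidefinite matrix
$$H_r=\frac12\int_0^{\sigma^2}\mathbb E\big[(D_r^h)^\top D_r^h\mid Y_{k_r},T_{<r}\big]\,dh.$$
By (R), this conditional expectation is unchanged if we also condition on $v$. Averaging (6) over $h$ gives
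$$I(u;T\mid v)\le\frac{\eta_{\max}}{\sigma^2}\sum_r\mathbb E\big[v_{k_r}^\top H_rv_{k_r}\big]\le\frac{\eta_{\max}}{\sigma^2}\sum_r\mathbb E\big[\operatorname{tr}H_r\;q_{k_r}(T_{<r})\big].$$
As $\eta_{\max}\le a^{-1/2}$, it remains to show that $\operatorname{tr}H_r=J_r$.

**Step 3: the trace.** For bounded measurable $f\ge0$,
$$P_{\sigma^2}(f\ln f)-f^{\sigma^2}\ln f^{\sigma^2}=\frac12\int_0^{\sigma^2}P_{\sigma^2-h}\Big(\frac{\|\nabla f^h\|_F^2}{f^h}\Big)dh.\tag{7}$$
This follows by differentiating $P_{\sigma^2-h}(f^h\ln f^h)$ in $h$. The endpoint $h=0$ is handled by dominated convergence, since $f^h\to f$ almost everywhere.

Abbreviate $g=g_{k,t}$ and $g_o=g_{k,to}$, so that $g=\sum_og_o$. Sum (7) over $f=g_o$, subtract it for $f=g$, evaluate at $y$, and divide by $g^{\sigma^2}(y)$. The left side becomes
$$\frac{P_{\sigma^2}\big(\sum_og_o\ln(g_o/g)\big)(y)}{g^{\sigma^2}(y)}-\sum_o\frac{g_o^{\sigma^2}(y)}{g^{\sigma^2}(y)}\ln\frac{g_o^{\sigma^2}(y)}{g^{\sigma^2}(y)}=J_r(y,t).$$
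The right side becomes $\operatorname{tr}H_r$, by the identity
$$\sum_o\frac{\|\nabla g_o^h\|_F^2}{g_o^h}-\frac{\|\nabla g^h\|_F^2}{g^h}=\sum_og_o^h\,\big\|\nabla\ln(g_o^h/g^h)\big\|_F^2 .\qquad\square$$

## B PRIVACY PROOFS

### B.1 Proof of Theorem 2

Regard the protocol as acting on the cleaned instance $X'$, with the parties adding the remaining noise as in A.2. It is still $(\epsilon,\delta)$-private. By Theorem 1 with $a/2$, it suffices to show that
$$I(X';T)=O\big(n(1+\epsilon+\delta m)\big).$$

**Conditional information.** Let $\Theta$ be either $v$ or $(u,v)$, and fix its value $\theta$. The rows $x_i'$ are then independent, so
$$I(X';T\mid\theta)\le\sum_iI(x_i';T\mid X'_{-i},\theta).$$
Fix $X'_{-i}$. Let $P$ be the joint law of $(x_i',T)$, let $P^\times$ be the product of its marginals, and put $\xi=dP/dP^\times$. Privacy gives $P(E)\le e^\epsilon P^\times(E)+\delta$ for all $E$. For $E=\{\xi>2e^\epsilon\}$, this implies $P(E)\le2\delta$.

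By data processing for the $\chi^2$ divergence, $\mathbb E_P\xi$ is at most the corresponding quantity for the Gaussian pair $(x_i',x_i)$. That quantity is
$$\sigma^{-2m}\det\operatorname{Cov}(x_i\mid\theta)\le\sigma^{-2m}\Big(1+\sum_k\eta_k\Big)=e^{O(m)}.$$
Jensen's inequality on $E$ gives
$$\mathbb E_P\ln\xi\le\epsilon+\ln2+P(E)\ln\frac{\mathbb E_P\xi}{P(E)}\le\epsilon+2+O(\delta m).$$
So for both choices of $\Theta$ and every $\theta$,
$$I(X';T\mid\theta)\le \mathcal J:=n\big(\epsilon+2+O(\delta m)\big).$$

**Removing the conditioning.** We have
$$I(X';T)=I(X';T\mid v)+I(v;T)\le \mathcal J+I(v;T\mid u).$$
Differentiating the Gaussian density of $X'$ gives
$$\nabla_{v_k}\ln\Pr[T\mid u,v]=\sqrt{\eta_k'}\;\mathbb E[Z_k'\mid T,u,v]^\top u,$$
where probabilities are conditional on the public coins. By Section 2.3,
$$\mathbb E\Big[\big\|\mathbb E[Z'\mid T,u,v]\big\|_F^2\ \Big|\ u,v\Big]\le2\mathcal J.$$
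Spherical gradients are projections of Euclidean ones. The log-Sobolev inequality for $v$ therefore gives
$$I(v;T\mid u)\le\frac{\eta'_{\max}\,\mathbb E\|u\|^2}{\min_km_k-1}\,\mathcal J=O(\mathcal J).\qquad\square$$

### B.2 Proof of Theorem 3

**Privacy.** Whether a contribution is omitted depends only on its row and the public history. Fix two inputs that differ in one row. Along any history, the squared differences $\Delta_j^2$ between the means of the Gaussian releases sum to at most $4sH$.

Release $j$ has conditional Rényi divergence of order $\alpha>1$ at most $\alpha\Delta_j^2/2$, since rounding and failure are post-processing. Let $\mathcal L$ be the accumulated privacy loss. Then $\exp\big((\alpha-1)(\mathcal L-\alpha\sum_j\Delta_j^2/2)\big)$ is a supermartingale, as in [16]. The total divergence is thus at most $2sH\alpha$. Taking $\alpha=2$ and applying Markov's inequality gives $(4sH+\ln(1/\delta),\delta)$-privacy.

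**Communication.** An integer vector of dimension $O(n)$ and norm $O(\sqrt n)$ takes $O(n)$ bits. There are $O(\log n)$ such messages.

**Accuracy.** We analyze the iteration without omissions or failures, and then show that neither occurs. All bounds below hold with probability $1-o(1)$.

The pooled matrix is $X=\sqrt\lambda\,u\bar v^\top+Z$, where the unit vector $\bar v$ has blocks $\sqrt{\eta_k/\lambda}\,v_k$. Let $A=[A_1,\dots,A_s]$, with top singular vectors $e$ and $f$. By Fact 1, $AA^\top$ has top eigenvalue $\theta\in[1+c_2,O(1)]$, and its other eigenvalues are at most $1-c_2$, for some $c_2>0$.

Dithered rounding adds an independent uniform error. Thus
$$w_t=AA^\top w_{t-1}+\zeta_t,\qquad\zeta_t=A\xi_t+\sum_k\xi'_{t,k},$$
where all coordinates of $\xi,\xi'$ are independent sums of a standard Gaussian and a centered uniform variable. A net argument shows that a linear image of this noise, under a map of norm $O(1)$ and rank $d$, has squared norm $O(d+\log n)$ with probability $1-n^{-3}$.

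Write $w_t=\alpha_te+w_t^\perp$. The map from the noise to the whole sequence $(w_t^\perp)_t$ has norm $O(1)$, because it is a convolution with geometrically decaying weights. So $\|w_t^\perp\|^2\le C_3n$ for all $t$.

Next, $\alpha_t=\theta\alpha_{t-1}+\langle e,\zeta_t\rangle$ contains an independent Gaussian term of standard deviation at least $\theta^{t-1}$. For large $C'$, the stopping condition is therefore met at some step $\tau\le \lceil C'\ln n\rceil$. Since $\alpha_{\tau-1}^2\le Ln$, solving the recursion backwards gives $\sum_{t<\tau}\alpha_t^2=O(n)$.

Up to a constant factor, the contributions of row $i$ at party $k$ total at most
$$\sum_{t\le\tau}\big(w_{t-1,i}^2+(A_kz_{t,k})_i^2\big).$$
The parts coming from $w^\perp$ and fresh noise are images of rank $O(\log n)$, so they total $O(\log n)$ for every $i$ and $k$. The remaining parts are $\alpha_{t-1}e_i$ and $\alpha_{t-1}(A_kA_k^\top e)_i$.

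The law of $X$ is invariant under left rotations. Hence all coordinates of $e$ and $A_kA_k^\top e$ are $O(\sqrt{\log n/n})$, and these parts also total $O(\log n)$. No contribution is omitted when $C''$ is large. All messages have norm $O(\sqrt n)$, so none fails when $C'$ is large.

Finally, $w_\tau/\|w_\tau\|$ is within $O(L^{-1/2})$ of $\pm e$, and $A_k^\top e=\sqrt\theta f_k$. By Fact 1, $e$ and $f$ have cosines bounded away from zero in absolute value with $u$ and $\bar v$. Invariance under right rotations that fix $\bar v$ gives
$$\langle f_k,v_k\rangle=\sqrt{\eta_k/\lambda}\,\langle f,\bar v\rangle+o(1).$$
Choosing $L$ large, and then $C'$ and $C''$, proves the theorem. □

### B.3 Proof of Proposition 1

Take $\eta_k=1/s$, $m_k=m/s$ and $n=Km$, for an integer $K$ to be chosen. Given $v$, the rows have law $N(0,I+\bar v\bar v^\top)$.

Score a unit vector $w$ by the fraction of rows with $|\langle x_i,w\rangle|>1$. The expected score is $\phi(\langle w,\bar v\rangle^2)$ for a fixed strictly increasing function $\phi$. These tests have VC dimension $O(m)$. With probability tending to one, all scores are therefore within $O(K^{-1/2})$ of their means.

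Run the exponential mechanism [18] on a $0.1$-net of the sphere of size $e^{O(m)}$. It is $\epsilon$-DP, and with probability tending to one it loses at most $O(1/(K\epsilon))$ in score. The net contains a point with $\langle w,\bar v\rangle^2\ge0.99$. So for $K$ large in terms of $\epsilon$ alone, the output has $\langle w,\bar v\rangle^2\ge0.9$.

Let $\hat v_k$ be the direction of the $k$-th block of $w$. By Cauchy–Schwarz,
$$\frac1s\sum_k\langle\hat v_k,v_k\rangle^2\ge\langle w,\bar v\rangle^2\ge0.9 .$$
Taking $s=2K$ gives $\kappa_k=K/s=1/2$. The instances are then $a$-subcritical for a fixed $a$. □
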